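\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}
\def\gstp{\textsc{GSTP}\xspace}
\def\cgsp{\textsc{CGSP}\xspace}
\def\bgsp{\textsc{BGSP}\xspace}
\def\pgsp{\textsc{PGSP}\xspace}
\def\E{\mathbb{E}}

\begin{document}
\title{Generalized Sliding-Tile Puzzles with a Fixed Number of Escorts: An Entropy Law and the Asymptotic God's Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Entropy Law for Generalized Sliding-Tile Puzzles}
\institute{}
\maketitle

\begin{abstract}
In the generalized sliding-tile puzzle (\gstp) and its colored version (\cgsp), square tiles slide in parallel with the help of a few empty cells, called escorts. We study the leading term of the optimal makespan on an $m\times m$ board with a fixed number $p$ of escorts. Suppose that start and goal are independent random arrangements of tiles whose color distribution has entropy $H$ bits. If $H=\Omega(\log m)$, or if $H=\Omega(1)$ and there are $m^{o(1)}$ colors, then with high probability the optimal makespan is $(1+o(1))Hm^2/(p\log_2 m)$. With two equally frequent colors, a random goal is therefore reached faster than the sorted goal by a logarithmic factor. We also prove that every solvable instance whose start and goal differ in $B$ cells can be solved in $2B/p+o(m^2)$ steps. Consequently, the worst-case makespan for labeled tiles is $(2+o(1))m^2/p$. For $p=1$, this is God's number of the $(m^2-1)$-puzzle in the multi-tile metric.
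\end{abstract}

\section{Introduction}
A dense storage system has no aisles, and its loads are moved by sliding them into a few empty cells, or \emph{escorts} \cite{gue}. The classical model is the $(m^2-1)$-puzzle, in which one tile moves at a time. Its solvable instances are characterized \cite{wilson}, and shortest solutions are NP-hard to find \cite{ratner}. Its worst-case solution length, or \emph{God's number}, is $\Theta(m^3)$ \cite{parberry} and in fact $(1+o(1))m^3$ \cite{zhong}.

Robots and conveyors can move a whole line of loads at once. Gozon and Yu \cite{gy1} model this by the \emph{generalized sliding-tile puzzle} (\gstp). For a fixed number $p$ of escorts they prove that the makespan is $\Theta(m^2/p)$, with upper bounds of $(81+o(1))m^2$ for one escort and $(18+o(1))m^2$ for two. The single-escort case is the \emph{multi-tile metric} of the classical puzzle, where God's number is $24$ for $m=3$ and $43$ for $m=4$ (see \cite{adams}).

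In \cite{gy2}, the same authors introduce the \emph{colored} puzzle \cgsp, where tiles of equal color are interchangeable. Its main special cases are \bgsp, with two colors, and \pgsp, where some tiles are labeled and the rest are alike. They determine the makespan up to a logarithmic factor for \emph{sorted} goals. For other goals their algorithm passes through the sorted configuration, which takes $\Theta(m^2/p)$ steps when two colors each fill a constant fraction of the board. They ask for lower bounds and better algorithms for general goals.

We answer this question for random goals, including the leading constant. An escort has fewer than $2m$ options in a step, so a step carries at most about $p\log m$ bits (logarithms are binary). A random goal with color entropy $H$ carries about $Hm^2$ bits. Our first contribution is that the resulting counting bound is attained. With high probability (w.h.p.), the optimal makespan is
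\[
T^*=(1+o(1))\,\frac{Hm^2}{p\log m},
\]
provided that $H=\Omega(\log m)$, or that $H=\Omega(1)$ and there are $m^{o(1)}$ colors.

Our second contribution concerns arbitrary goals. For labeled tiles and one escort, counting forces $(2-o(1))m^2$ steps. Geometry can force the same number for an unrelated reason: every tile may have to cross both midlines of the board, and a step makes at most one such crossing. Some instances present both obstacles. We show that the two costs do not add, because the same steps can pay for both. Two steps per misplaced tile, plus $o(m^2)$, always suffice. Tab.~\ref{tab} lists consequences of the two results.

\begin{table}[h]
\caption{Optimal makespan for fixed $p$. The last column is exact up to a factor $1+o(1)$, w.h.p.\ for random instances. The fraction $f\in(0,1)$ is fixed, and $H(f)$ is the binary entropy.}\label{tab}
\centering
\begin{tabular}{l|c|c}
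Instances & Known \cite{gy1,gy2} & This work\\ \hline
\gstp, worst case or random & $\Theta(m^2/p)$ & $2m^2/p$\\
Random \bgsp, fraction $f$ black & $O(m^2/p)$ & $H(f)\,m^2/(p\log m)$\\
Random \pgsp, fraction $f$ labeled & $O(m^2/p)$ & $2fm^2/p$\\
Random \cgsp, any $k\ge2$ equally frequent colors & $O(m^2/p)$ & $m^2\log k/(p\log m)$
\end{tabular}
\end{table}

We gain the logarithm by grouping lines that need the same short pattern of operations. This idea goes back to Lupanov \cite{lupanov}. Demaine et al.\ \cite{rubik} used such a grouping to show that the $n\times n\times n$ Rubik's cube has diameter $\Theta(n^2/\log n)$, which is the closest result to ours in spirit. Counting bounds and 3-cycles made of row and column shifts also appear for the torus puzzle \cite{amano,caporrella}, and our lanes resemble the highways of \cite{gy1,gy2}. To obtain a sharp constant, however, almost no step may be spent on repositioning the escort or on undoing an earlier step. Our escort circles a closed route and encodes information in the \emph{order} in which it uses parallel lanes. That order does not affect how many tiles the lanes deliver, so the same steps can also carry tiles across the board.

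\textbf{Note}: the results are asymptotic. Their lower-order terms are large, and we make no claim about boards of practical size.

\section{Preliminaries}
\subsection{Colored Generalized Sliding-Tile Puzzles}
The board $\{0,\dots,m-1\}^2$ holds $p$ escorts and $M=m^2-p$ tiles. In a step, each tile waits or moves to an adjacent cell. Two tiles may not end in the same cell, and a tile may enter an occupied cell only if the occupant moves in the same direction. These are the rules of \cite{gy1,gy2}.

The moving tiles thus form straight trains, each headed into its own escort. We describe a train by saying that its escort \emph{jumps} along the row or column to the other end. With one escort, a step is a single jump.

Tiles have $k$ colors with frequencies $f_1,\dots,f_k$, which may depend on $m$, and $H=\sum_c f_c\log(1/f_c)$. In \gstp, $k=M$. An instance consists of a start $\mathcal S$ and a goal $\mathcal G$ with the same color counts, and $T^*$ is the least number of steps that transforms $\mathcal S$ into $\mathcal G$. In a \emph{random} instance, $\mathcal S$ and $\mathcal G$ are independent and uniform, conditioned on solvability. The condition has probability at least $1/2$, so it can be ignored in w.h.p.\ statements.

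\begin{remark}
We assume $p=1$ until the end of Sec.~\ref{sec:upper}, where further escorts are added.
\end{remark}

\subsection{Approximate Plans}
If the escort is counted as a tile, a plan induces a permutation of the cells. The plan \emph{realizes $\pi$ with error $\gamma$} if this permutation differs from $\pi$ on at most $\gamma m^2$ cells. Errors add under composition, and the reversed plan realizes $\pi^{-1}$ with the same error. Two jumps take the escort anywhere and disturb $O(m)$ cells. We join plans in this way only $m^{o(1)}$ times, and omit these negligible connections.

\begin{lemma}[\cite{wilson}; {\cite[Theorem 5.8]{gy1}}]\label{l:gy}
On an $m_1\times m_2$ board with $m_1,m_2\ge2$, a permutation of labeled tiles that leaves the escort in place is achievable if and only if it is even. In that case a plan with $O(m_1m_2)$ jumps can be computed in polynomial time.
\end{lemma}

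The next lemma allows us to postpone all errors to the end.

\begin{lemma}[Repair]\label{l:repair}
Let $1/m\le\gamma\le1$. A solvable instance whose start and goal differ in at most $\gamma m^2$ cells has a plan with $O(\gamma^{1/3}m^2)$ jumps, computable in polynomial time.
\end{lemma}

It is also cheap to do the same thing everywhere. The \emph{rim} of a square window is its outermost ring of cells.

\begin{lemma}[Periodic Rearrangement]\label{l:periodic}
Cut the plane into a grid of $s_1\times s_2$ bricks, grouped into $t\times t$ arrays with $t\ge2$, and let $s=\max(s_1,s_2)$. Let $\pi$ permute the bricks of every array in the same way, by translations. An escort on the rim of an $L\times L$ window can make $O(t^4sL)$ jumps in the window, and return to its cell, so that the result agrees with $\pi$ on all cells of the window farther than $3ts$ from the rim.
\end{lemma}

Both lemmas are proved in the Appendix.

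\subsection{The Box Game}
For a power of two $D$, a \emph{$D$-block} is a set $[iD,(i+1)D)\times[jD,(j+1)D)$ of cells. Fix a power of two $n$ with $\log^2m\le n=m^{o(1)}$, and call the $n$-blocks \emph{boxes}. Unless stated otherwise, $n<2\log^2m$.

A \emph{program of length $s$} consists of permutations $g_1,\dots,g_s,\sigma$ of the cells of a box, where each $g_i$ is a product of disjoint 3-cycles. In the box game all boxes share a program, but each chooses its own \emph{key} $e\in\{0,1\}^s$ and undergoes
\[
\sigma\, g_s^{e_s}\cdots g_1^{e_1}.
\]
A fixed permutation may be inserted anywhere at no cost in length, since it can be moved to the left by conjugating the $g_i$. Hence programs can be concatenated and inverted.

Sec.~\ref{sec:play} shows that one jump pays for $(1-o(1))\log m$ key bits. We therefore need programs that waste almost no bits. The first adapts the random subproducts of Erd\H{o}s and R\'enyi \cite{er}.

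\begin{lemma}[Recoloring]\label{l:recolor}
Let $X$ be the set of colorings of $\nu$ given cells of a box with prescribed color counts, where $3\mid\nu$ and some color is repeated. As $\nu\to\infty$, there is a random program on these cells, of length $(1+o(1))(\log|X|+\log\nu)$, such that for all $x,y\in X$, some key takes $x$ to $y$ with probability at least $1-1/\nu$.
\end{lemma}

The second adapts the network of Bene\v{s} \cite{benes}. Simulating its switches directly would cost two bits each, so we rewire it to use 3-cycles. For $P\in\{1,n\}$, a \emph{packet} consists of $P$ vertically consecutive cells of a box and is moved rigidly.

\begin{lemma}[Permuting]\label{l:benes}
Let $D\ge n$. Every permutation of packets that preserves each $D$-block can be written as $\pi_2\pi_1$, where each $\pi_i$ is a product of $O(\log D)$ factors of two kinds.
\begin{enumerate}
\item[(i)] Permutations that preserve each box and agree with a keyed program on all but $O(n)$ cells per box. The programs of $\pi_i$ have total length at most $(n^2/P)(\log D+O(\log^2n))$.
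\item[(ii)] Periodic rearrangements that preserve each $D$-block, with $t=2$ and $s\le D/2$ in Lemma~\ref{l:periodic}. Their values of $s$ sum to $O(D)$.
\end{enumerate}
The factors and keys are computable in polynomial time.
\end{lemma}

The proofs are in the Appendix.

\section{Playing the Box Game on the Board}\label{sec:play}
\subsection{Constructing Routes}
Let $N=4n^2$, let $b=m^{1-o(1)}$ be a power of two, and put $w=b/N$. We call $b$-blocks \emph{squares} and $N$-blocks \emph{bays}. A bay is \emph{inner} if all its cells are farther than $3N$ from the rim of its square.

A \emph{route} is an oriented closed path of squares with alternating horizontal and vertical \emph{sides}. It may meet itself only at \emph{crossings}, which are squares interior to one horizontal and one vertical side. A square of the route is \emph{plain} if it is neither a corner nor a crossing. The \emph{lanes} of a horizontal side are its $w$ rows with index divisible by $N$, that is, the bottom rows of its bays. The lanes of a vertical side are the analogous columns.

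In a \emph{lap}, the escort goes once around the route against its orientation, jumping along one lane of each side. The tiles of that lane advance by one cell in the direction of the route. Every lane of a side meets every lane of the next side in their corner square, so \emph{the lanes can be chosen independently on all sides}. A \emph{round} consists of $w$ laps that use every lane once, and a \emph{run} is a sequence of rounds.

On reaching the rim of a plain square, the escort may \emph{pause}: it makes some jumps inside the square, returns to the same cell, and continues. All extra jumps caused by pauses are called \emph{auxiliary}. Two facts are immediate.
\begin{enumerate}
\item[(R1)] Each lap passes exactly one tile from each square of the route to the next. No other tile changes its square.
\item[(R2)] In a square without pauses, only the $O(b^2/N)$ lane cells are disturbed.
\end{enumerate}

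\subsection{Properties of Routes}
We use plain squares in two roles. The first is the central construction of the paper.

\begin{lemma}[Workshop]\label{l:workshop}
Consider a plain square, and suppose that in each round we may order the lanes of its side freely. Any program of length $s\ge1$, with arbitrary keys, can be executed in this square during
\[
\Lambda=(1+o(1))\,s\,(b/n)^2/\log m
\]
laps with $O(\Lambda/n)$ auxiliary jumps. All but $O(b^2/n)$ of the square's tiles stay in it throughout and end in their prescribed cells.
\end{lemma}
\begin{proof}
Suppose that the side is horizontal; the vertical case is its transpose. Call a tile \emph{payload} if it starts in an inner bay, above the bottom $n$ rows of that bay. Call every other tile \emph{filler}. Payload fills whole boxes and all but $O(b^2/n)$ cells of the square.

For each $i$, and each position of a payload box in a bay, we make a \emph{pass} that applies $g_i^{e_i}$ to that box in every inner bay. In a pass, each inner bay thus has one bit $e$.

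The pass begins with a pause that rearranges all inner bays alike, by Lemma~\ref{l:periodic}. Measure height from the lane, and fill the lane with filler. Give each 3-cycle $z\to v\to u\to z$ of $g_i$ its own three consecutive columns. At height $1$, in the direction of flow, put the tile from $z$, the tile from $u$, and a filler tile. Put the tile from $v$ at height $2$ of the middle column. There is enough room and filler, because $N=4n^2$.

To \emph{set a bay to $e$}, lower the outer columns of each triple by $1$ and the middle column by $1+e$. If the lane now advances once and the columns are raised again, the tiles from $z,u,v$ lie as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & middle, height 1 & middle, height 2 & last, height 1\\ \hline
$e=0$ & $z$ & $v$ & $u$\\
$e=1$ & $u$ & $z$ & $v$
\end{tabular}
\end{center}
No other payload tile of the bay has moved, and the lane again holds filler. The pass will end with a periodic rearrangement that sends these three places to $z,v,u$, respectively, and returns all other payload to its cells. The net effect is the identity if $e=0$ and $g_i$ if $e=1$.

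It remains to advance each bay's lane exactly once while the bay is set correctly. We shift a column by jumping across the whole square, which takes $O(1)$ auxiliary jumps. So all bays in a column of bays are set together. This is harmless, since a setting that is undone before a bay's lane advances has no effect on that bay.

Let $\kappa=\lfloor\log(b/N^3)\rfloor=(1-o(1))\log m$. A round serves up to $\kappa$ columns of inner bays. Each lane needs a pattern of at most $\kappa$ bits for the bays it meets in these columns. \emph{Order the lanes so that equal patterns are consecutive}, and pause to change the settings only when the pattern changes. Bays in other columns are not set, and only filler passes through them.

A pass takes at most $\lceil w/\kappa\rceil$ rounds, and there are at most $s(N/n)^2$ passes. The number of laps is therefore at most $s(N/n)^2w\lceil w/\kappa\rceil$, as claimed. A round needs $O(2^\kappa\kappa n^2)=O(w/n)$ auxiliary jumps. The periodic rearrangements need $O(N^4b)$ jumps per pass, a fraction $O(N^6\kappa/b)\le1/n$ of its laps. A final periodic rearrangement applies $\sigma$.\qed
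\end{proof}

In the second role, a plain square is a \emph{dock}. Every $b$ rounds, beginning with the first and $N$ times in all, the escort pauses there and shifts the rows of every bay cyclically by one. On a vertical side it shifts the columns instead. By Lemma~\ref{l:periodic}, this costs $O(N^5b)=o(b^2)$ auxiliary jumps. A dock places no constraint on the order of the lanes.

\begin{lemma}[Dock]\label{l:dock}
Consider a run of at least $b^2$ and at most $(1+o(1))b^2$ laps. Let $A,A'$ be consecutive docks with no crossing between them. Suppose that all but $o(b^2)$ of the tiles initially in the squares between them never leave their squares. Then all but $o(b^2)$ of the tiles initially in $A$ end in $A'$.
\end{lemma}
\begin{proof}
A tile in an inner bay of a dock is put on a lane by one of the $N$ pauses, and leaves the dock within the next $b$ rounds. This takes at most $Nb$ rounds, or $b^2$ laps. Hence $(1-o(1))b^2$ original tiles leave each dock.

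At the end, the squares between $A$ and $A'$ have room for only $o(b^2)$ tiles from $A$. The others that left $A$ have entered $A'$. By (R1) there are $(1+o(1))b^2$ departures from $A'$, and $(1-o(1))b^2$ of them are by its original tiles. So only $o(b^2)$ tiles from $A$ leave $A'$.\qed
\end{proof}

\subsection{Concluding the Simulation}
\begin{lemma}\label{l:board}
A program of length $s\ge1$, with an arbitrary key for each box of the board, can be realized with error $O(1/n)$ in $(1+o(1))\,s\,(m/n)^2/\log m$ jumps.
\end{lemma}
\begin{proof}
Choose $b\in(m/2n,m/n]$. The squares of each checkerboard color form a lattice turned by $45^\circ$. Partition both lattices into $2\times2$ sets. Each set consists of the four neighbors of some square, and the sets that fit on the board cover all but $O(mb)$ cells.

For each such set in turn, use the ring of eight squares around its center as a route. The four squares of the set are workshops, one on each side. The $(4+o(1))\Lambda$ jumps of the run thus serve four squares. By Lemma~\ref{l:workshop} and (R2), the run errs on $O(b^2/n)$ cells.\qed
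\end{proof}

Say that a plan \emph{realizes $\pi$ at scale $D$} if it agrees with $\pi$ on all but $o(m^2)$ of the cells farther than $4D$ from the rim of the board. Below, $n\le D\le m$, and the constants in $O(mD)$ are absolute.

\begin{corollary}\label{c:local}
A permutation that preserves each $D$-block can be realized at scale $D$ in $2m^2\log D/\log m+O(mD)+o(m^2)$ jumps. If it permutes packets of height $n$, then $O(mD)+o(m^2)$ jumps suffice.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{l:benes} with $P=1$ or $P=n$. Realize the factors of kind (i) by Lemma~\ref{l:board}, with total error $O(\log m/n)=o(1)$. Realize those of kind (ii) by Lemma~\ref{l:periodic}. These are exact on the $D$-blocks farther than $3D$ from the rim, and every factor preserves those blocks.\qed
\end{proof}

\begin{corollary}[Coarse Sorting]\label{c:coarse}
Let $(X_i)$ and $(Y_i)$ be partitions of a set $Z$ of cells into $O(1)$ parts. Suppose that $|X_i|=|Y_i|$, that $Y_i$ is a union of boxes, and that $X_i\cup Y_i$ lies in one $D$-block. Some permutation that maps each $X_i$ onto $Y_i$ and fixes the cells outside $Z$ can be realized at scale $D$ in $O(mD)+o(m^2)$ jumps.
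\end{corollary}
\begin{proof}
Sort every box of $Z$ by the index $i$, column after column. This takes $o(m^2)$ jumps by Corollary~\ref{c:local} with $D=n$. Only $O(1)$ columns per box now contain more than one index. The other columns are packets of height $n$, and a permutation of the packets of $Z$ within $D$-blocks sends them into the appropriate $Y_i$. Apply Corollary~\ref{c:local} to it. The composition differs on $O(m^2/n)$ cells from a permutation as required.\qed
\end{proof}

\section{Makespan Bounds}
We can now state the main results.

\begin{theorem}[Arbitrary Instances]\label{t:worst}
Fix $p\ge1$ and $\varepsilon>0$. For large $m$, every solvable \cgsp instance whose start and goal differ in $B$ cells has a plan of makespan at most $2B/p+\varepsilon m^2$, computable in polynomial time.
\end{theorem}

\begin{theorem}[Entropy Law]\label{t:entropy}
Fix $p\ge1$. A random \cgsp instance satisfies the following w.h.p.
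\begin{enumerate}
\item[(a)] For any color frequencies, $T^*=Hm^2/(p\log m)+o(m^2)$.
\item[(b)] If $k=m^{o(1)}$ and $H=\Omega(1)$, then $T^*=(1+o(1))Hm^2/(p\log m)$.
\end{enumerate}
For fixed $\varepsilon>0$, a plan within $\varepsilon m^2$ of \textup{(a)} is computable in polynomial time. For fixed $k$, a plan attaining \textup{(b)} is computable in randomized polynomial time.
\end{theorem}

\subsection{Upper Bounds}\label{sec:upper}
Theorem~\ref{t:worst} rests on the following statement.

\begin{proposition}\label{p:transport}
Fix $\varepsilon>0$. For large $m$, a permutation that moves at most $B$ cells can be realized with error $O(\varepsilon)$ in $2B+O(\varepsilon m^2)$ jumps, by a plan computable in polynomial time.
\end{proposition}

The Appendix has the full proof; here is the idea. Coarse sorting forms batches of $b^2$ tiles with a common source square and a common target square. A cycle of $r$ transfers gives a route with $2r$ sides. A run of $b^2$ laps moves $r$ batches from dock to dock, at two jumps per tile, but scrambles them. Putting a batch in order takes $2b^2\log m$ bits, which is the work of two workshops during one run. With one workshop on each side, the run that delivers $r$ batches can also put $r$ earlier batches in order.

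\begin{proof}[of Theorem~\ref{t:worst} for $p=1$]
Choose a permutation that takes $\mathcal S$ to $\mathcal G$ and fixes the cells where they agree. Proposition~\ref{p:transport} and Lemma~\ref{l:repair} give $2B+O(\varepsilon^{1/3}m^2)$ jumps. Rescale $\varepsilon$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{t:entropy}(b) for $p=1$]
Choose $n\in[k\log^8m,\,2k\log^8m)$. Omit one cell of each box, which leaves $\nu=n^2-1$ cells, a multiple of $3$. Choose integers $\lambda_c\ge0$ with sum $\nu$ and $|\lambda_c-\nu f_c|\le1$. Let $X$ be the set of colorings with these counts. The distribution $(\lambda_c/\nu)$ has entropy at most $H+k\log\nu/\nu$, so $\log|X|\le\nu(H+o(1))$.

The count of color $c$ in a box is hypergeometric with variance at most $\nu f_c$. By Cauchy--Schwarz, the start coloring of a box can be turned into some $x\in X$ by changing $O(\sqrt{k\nu}+k)$ cells in expectation. Likewise, its goal coloring is close to some $y\in X$.

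Draw one program from Lemma~\ref{l:recolor}; its length is $(1+o(1))Hn^2$. Give each box a key that takes its $x$ to its $y$, if there is one. Lemma~\ref{l:board} executes the program in $(1+o(1))Hm^2/\log m$ jumps. The expected fraction of wrong cells is then $O(\sqrt k/n)=O(\log^{-8}m)$. By Markov's inequality it is w.h.p.\ at most $\log^{-6}m$, and Lemma~\ref{l:repair} finishes in $O(m^2/\log^2m)$ jumps.\qed
\end{proof}

For part (a), we separate the colors by frequency. A color of frequency $f_c$ can be matched within blocks of side about $f_c^{-1/2}$, where Corollary~\ref{c:local} charges about $\log(1/f_c)/\log m$ jumps per tile. The Appendix gives this proof and the polynomial-time version of part (b).

\begin{proof}[of the upper bounds for fixed $p\ge2$]
Treat $p-1$ escorts as tiles of a new color, choosing them at random in a random instance. This changes $H$ by $o(1)$, and every jump of the remaining escort is a legal step. In our plans, the jumps other than those of laps number $O(\varepsilon^{1/3}m^2)$ in Theorems~\ref{t:worst} and~\ref{t:entropy}(a), and $o(Hm^2/\log m)$ in Theorem~\ref{t:entropy}(b). So it suffices to make the laps $p$ times faster.

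Leave fewer than $p$ lanes of each side unused, so that $p$ divides the number of lanes, and regard their bays as not inner. Before a run, bring all escorts into a corner square, onto the first $p$ lanes to be used. This takes $O(1)$ steps and disturbs $O(m)$ cells.

Now make $p$ laps at a time. The escorts jump along the next $p$ lanes of a side and stop on the next $p$ lanes of the following side. These lanes are distinct and parallel, so one step suffices if none of the laps pauses on this side. Otherwise the escorts go one by one while the others wait in corner squares. The cost of this is at most $p$ times the number of auxiliary jumps. Every plain square sees the same operations as in $p$ successive laps, and (R1) and (R2) still hold. Hence Lemmas~\ref{l:workshop} and~\ref{l:dock} remain valid.

Finally, the instance left for Lemma~\ref{l:repair} may have the wrong parity for a single escort. In that case, first slide one tile into one of the other $p-1$ escorts, which acts as a transposition.\qed
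\end{proof}

\subsection{Matching Lower Bounds}
\begin{proof}[of the lower bounds in Theorem~\ref{t:entropy}]
An escort has at most $2m-1$ options in a step, including waiting. So at most $(2m)^{pT}$ configurations lie within $T$ steps of $\mathcal S$. The number of possible goals is at least
\[
Q=\frac{M!}{\prod_c(Mf_c)!}\ \ge\ \frac{2^{MH}}{\min\{e^M,(M+1)^k\}},
\]
by the standard estimates for multinomial coefficients. Hence w.h.p.
\[
T^*\ge\frac{\log Q-\log m}{p\log(2m)}.
\]
Since $H\le2\log m$, the first term of the minimum gives (a). The second gives (b).\qed
\end{proof}

\begin{corollary}[God's Number]
For fixed $p$, the largest optimal makespan of a solvable $m\times m$ \gstp instance is $(2+o(1))m^2/p$. A random instance has the same asymptotic makespan w.h.p.
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:worst} with $B\le m^2$ and Theorem~\ref{t:entropy}(a) with $H=\log M$.\qed
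\end{proof}

Theorem~\ref{t:worst} is tight up to $o(m^2)$ for every $B$. Indeed, $B\ge2$ given labeled tiles have $B!/2$ even permutations, and $\log B!\ge2B\log m-O(m^2)$.

The other rows of Tab.~\ref{tab} follow from Theorem~\ref{t:entropy}. In the last row, the color counts differ by at most one, so $H=(1+o(1))\log k$. Every sequence of such instances has a subsequence on which $\log k/\log m$ tends to zero or stays bounded away from zero. Part (b) covers the first case and part (a) the second.

\section{Conclusion and Discussions}
For a fixed number of escorts, we have determined the leading term of the worst-case makespan of \gstp, and of the makespan of random \cgsp instances over a wide range of color distributions. In both cases the counting bound is the answer.

Several questions remain. When $p$ grows polynomially with $m$, the order of the lanes carries fewer than $\log m$ bits per escort, and we do not know whether counting is still sharp. Theorem~\ref{t:entropy} gives only an additive estimate when $H\to0$, or when $H=o(\log m)$ with polynomially many colors. In $d$ dimensions, counting and midplane crossings both give a single-escort lower bound of $(d-o(1))m^d$, and we conjecture that it is tight. Finally, it would be useful to know how much of the gain survives on boards of realistic size.

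\section*{Appendix}

\begin{proof}[of Lemma~\ref{l:repair}]
Move the escort to $(0,0)$ in both configurations, which adds $O(m)$ differing cells. Label the tiles so that the labels agree wherever the colors do. If the resulting permutation is odd, solvability implies that two tiles share a color, and we exchange their labels in the goal. We may assume that $\gamma$ is below a small constant, since otherwise Lemma~\ref{l:gy} suffices.

Paint the $B=O(\gamma m^2)$ misplaced tiles black and the others white. Let $\ell=\lceil B/(m-4)\rceil$, and call rows $0,\dots,\ell$ the \emph{store}. It suffices to find a plan of $O(\gamma^{1/3}m^2)$ jumps that gathers the black tiles in the store and returns the escort. Applied to the start and to the goal, this plan gives configurations that differ by an even permutation of the store. We solve that by Lemma~\ref{l:gy} in $O(\gamma m^2)$ jumps and then reverse the plan.

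Let $h=\lceil2\gamma^{-1/3}\rceil$. A black and a white cell at distance $O(h)$ can exchange colors in $O(h^2)$ jumps, with no other change in the colors or the escort's position. To do so, bring the escort next to the two tiles in two jumps. In a surrounding window of side $O(h)$, use Lemma~\ref{l:gy} to exchange them and also two other tiles of equal color. Then undo the two jumps.

Cut the rows outside the store into bands of height between $h$ and $2h$. Divide each band into four classes by the parities of the coordinates. Call the cells in rows $1,\dots,\ell$ and columns $2,\dots,m-3$ \emph{slots}. While some class contains a black cell, some row $j$ contains a white slot. Pair as many black cells of this class as possible with white slots of row $j$, both in order of their columns.

Choose a rectangle with one horizontal side in row $j$ and the other in the band, one vertical side in column $0$ or $1$, and the other in column $m-2$ or $m-1$. By choosing parities, we make its boundary avoid the class. Move the escort along row $0$ and then along a column to the left corner in row $j$. This disturbs neither the slots nor the class. Four jumps now rotate the tiles on the boundary by one place, in either direction.

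For each pair in turn, rotate until the slot's tile is on the side in the band, within two columns of its black partner, and exchange their colors. Both sequences of columns are monotone, so the total rotation is $O(m)$. Then undo the rotation and the approach. Only the paired cells have changed color.

Each such stage clears a class or fills the slots of a row, so there are at most $4m/h+\ell$ stages. The total cost is $O(m^2/h+\ell m+Bh^2)=O(\gamma^{1/3}m^2)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:periodic}]
Merge the arrays in groups of $2\times2$. On a merged array, $\pi$ consists of four copies of one permutation and is therefore even.

The escort can follow the rim to either end of an interior row or column and jump across. In $O(1)$ jumps, this shifts that line by one cell and disturbs nothing else off the rim.

Choose a brick position $c$ in the merged array, and let $u$ and $v$ be a horizontal and a vertical displacement by one brick. Shift the rows of bricks through all copies of $c$ by $u$. Shift the columns of bricks through them by $v$. Then shift the rows back, and then the columns. This takes $O(sL)$ jumps. Following each brick shows that the result is the 3-cycle
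\[
c-u\ \to\ c\ \to\ c-v\ \to\ c-u
\]
at every copy of $c$, and the identity elsewhere.

We can thus cycle any L-shaped triple of bricks in all merged arrays at once. A 3-cycle of three consecutive bricks in a line is a product of $O(1)$ such cycles in a $2\times3$ subarray. Insertion sort along a snake path through the array writes any even permutation as $O(t^4)$ 3-cycles of consecutive bricks.

Throughout, a tile stays within $s$ cells of its merged array in each coordinate. If it starts farther than $3ts$ from the rim, it never meets the rim and moves exactly as described.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:recolor}]
Let $\mathcal C$ be the conjugacy class of products of $\nu/3$ disjoint 3-cycles in $S_\nu$. It is closed under inversion. Fomin and Lulov \cite{fl} proved that every irreducible character $\chi$ of $S_\nu$ satisfies, for $g\in\mathcal C$,
\[
|\chi(g)|\le\frac{(\nu/3)!\,3^{\nu/3}}{(\nu!)^{1/3}}\,\chi(1)^{1/3}=O(\nu^{1/3})\,\chi(1)^{1/3}.
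\]
Let $A$ be the transition matrix on $X$ that applies a uniform element of $\mathcal C$. It is symmetric, and its eigenvalues are the ratios $\chi(g)/\chi(1)$ for the constituents of the permutation representation on $X$. The trivial character occurs once. The sign character does not occur, because a transposition fixes each coloring. All other characters have $\chi(1)\ge\nu-1$ for $\nu\ge5$. So the nontrivial eigenvalues have absolute value at most $\theta=O(\nu^{-1/3})$, and
\[
A^d(x,x)\le1/|X|+\theta^d\qquad(d\ge0).
\]

Choose $g_1,\dots,g_s\in\mathcal C$ and $\sigma\in S_\nu$ independently and uniformly, and put $G_e=g_s^{e_s}\cdots g_1^{e_1}$. If $e,e'$ differ in $d$ places, then $G_{e'}^{-1}G_e$ is distributed as a product of $d$ independent uniform elements of $\mathcal C$. To see this, expose the $g_i$ in order and consider the same expression for the first $i$ bits. It is unchanged if $e_i=e_i'$. Otherwise it is multiplied by a conjugate of $g_i^{\pm1}$, and the conjugating element depends only on $g_1,\dots,g_{i-1}$.

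Fix $x$, and let $\mu$ be the distribution of $G_ex$ for a uniform key. Averaging over $e,e'$ gives
\[
\E\sum_{y\in X}\Bigl(\mu(y)-\frac1{|X|}\Bigr)^2=\Pr[G_ex=G_{e'}x]-\frac1{|X|}\le\Bigl(\frac{1+\theta}2\Bigr)^s.
\]
Each $y$ with $\mu(y)=0$ contributes $|X|^{-2}$ to the sum. The expected fraction of such $y$ is thus at most $|X|((1+\theta)/2)^s$. This is at most $1/\nu$ for
\[
s=\Bigl\lceil\frac{\log|X|+\log\nu}{1-\log(1+\theta)}\Bigr\rceil.
\]
For any given $y$, the coloring $\sigma^{-1}y$ is uniform in $X$ and independent of the $g_i$, which proves the claim.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:benes}]
A box has $\nu=n^2/P$ packets. A 3-cycle of packets is a product of disjoint 3-cycles of cells, so we may write programs on packets. Let $x_j,y_j$ be the binary digits of a position. The $2\log(D/n)$ digits with $\log n\le j<\log D$ are \emph{high}. Two packet positions that differ only in $x_0$ form a \emph{pair}.

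\emph{Splitting.} Suppose that packets are marked $0$ or $1$, with both marks present in every pair. List the pairs of a box as $U_0,\dots,U_{\ell-1}$, where $\ell=\nu/2$ is even and $U_i$ has $x_1=i\bmod2$. Let $u_i$ be the position in $U_i$ whose mark differs from $i\bmod 2$. The cycle $u_0\to u_1\to\dots\to u_{\ell-1}\to u_0$ moves every packet to a position where $x_1$ equals its mark. We call this cycle, applied in every box, a \emph{split}.

Fix $z_i\in U_i$. Applying $(z_0\,u_1),\dots,(z_0\,u_{\ell-1})$ in this order gives the same cycle with $z_0$ in place of $u_0$, which changes it on at most three packets. Each $(z_0\,u_i)$ is either the fixed transposition $(z_0\,z_i)$ or its product with one fixed 3-cycle. So a split is a factor of kind (i), with length less than $\nu/2$.

\emph{Exchanging digits.} Exchanging $x_i$ with $y_j$ swaps two bricks in every $2\times2$ array of $2^i\times2^j$ bricks. Exchanging $x_1$ with $x_j$ is a product of three exchanges with $y_j$. Hence $x_1$ can be exchanged with a high digit of index $j$ by at most three factors of kind (ii) with $s=2^j$. These move packets rigidly.

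\emph{Routing.} Consider the two arrangements of the packets before and after the given permutation $\pi$. We treat the high digits one at a time, so that each packet has the same treated digits in both arrangements. The pairs of the two arrangements form two perfect matchings on the packets. Their union is bipartite, which gives marks that are valid for both. Split both arrangements, and then exchange $x_1$ with the next high digit in both. That digit now equals the mark, and the treated digits are unchanged.

Let $F_1,F_2$ be the permutations applied to the two arrangements in this process. Each uses programs of total length at most $\nu\log D$, and its values of $s$ sum to $O(D)$. Every packet ends in the same box in both arrangements. Thus $F_2\pi=\omega F_1$ for a permutation $\omega$ that preserves each box. Put $\pi_1=\omega F_1$ and $\pi_2=F_2^{-1}$.

It remains to give a program for $\omega$. Reserve two packet positions $d,d'$ in a box. After a change on at most four packets, $\omega$ fixes them. A sorting network with $O(\nu\log^2\nu)$ comparators \cite{batcher} produces any permutation of the other positions by optional transpositions $(u\,v)$. Replace each by $(u\,v)(d\,d')$, which is a product of two 3-cycles and costs two key bits. The result agrees with $\omega$ on all but $O(1)$ packets per box.\qed
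\end{proof}

\begin{proof}[of Proposition~\ref{p:transport}]
Let $\pi$ be the permutation, and let $D_0\in(\varepsilon m/2,\varepsilon m]$ be a power of two. The $D_0$-blocks farther than $4D_0$ from the rim are \emph{regions}. They form a square array with at most $4/\varepsilon^2$ members and cover all but $O(\varepsilon m^2)$ cells.

Choose constant powers of two $\rho,h,q$ in this order, each large in terms of $\varepsilon$ and its predecessors. Subdivide as follows:
\begin{itemize}
\item a region consists of $\rho\times\rho$ \emph{districts} of side $a$;
\item a district consists of $q\times q$ \emph{groups};
\item a group consists of $h\times h$ squares of side $b=a/(qh)=\Theta(m)$.
\end{itemize}
There are at most $K=4\rho^2/\varepsilon^2$ districts. The plan consists of a bounded number of runs and calls to Corollaries~\ref{c:local} and~\ref{c:coarse}. Errors on $o(m^2)=o(b^2)$ cells in each of them therefore total $o(b^2)$, and we suppress them.

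\smallskip
\emph{Step 1: reduction to cycles of districts.}
If a region contains $B'$ cells moved by $\pi$, declare $\lfloor B'/a^2\rfloor$ of its districts \emph{active}. Let $Z$ be the union of the active districts, so $|Z|\le B$. Coarse sorting within regions gives a permutation $C_0$ that fills $Z$ with moved cells. For large $\rho$, the permutation $C_0\pi C_0^{-1}$ moves $O(\varepsilon m^2)$ cells outside $Z$. Hence it differs on $O(\varepsilon m^2)$ cells from a permutation $\pi'$ supported on $Z$.

For each ordered pair of regions, possibly equal, take the cells of $Z$ that $\pi'$ sends from the first to the second. Cut them into \emph{lots} of $a^2$ cells and discard the remainder. Give each lot an active \emph{target} district in its second region, using each district as a target at most once. Then greedily assign active \emph{source} districts in the first region in the same way, with source different from target. This can fail only for the last lot of a region, which we then discard. In all, $O(a^2/\varepsilon^4)$ cells are discarded, and this is $O(\varepsilon m^2)$ for large $\rho$.

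Coarse sorting gives a permutation $C_2$ of $Z$ that maps the $\pi'$-image of each lot onto its target district. Next, divide each lot according to the square into which $C_2\pi'$ sends its cells. Coarse sorting gives a permutation $C_1$ of $Z$ that maps each part onto the square in the same relative position in the source district. Thus $\tau=C_2\pi'C_1^{-1}$ maps every square of a source district onto the corresponding square of its target district.

The arcs from sources to targets form disjoint paths and cycles without loops. Close each path by redefining $\tau$ on its last district as the translation onto its first. Make $\tau$ the identity on districts without arcs. This changes $\tau$ only on active districts that are not sources, whose area is the number of discarded cells.

Now $\pi$ differs from $C_0^{-1}C_2^{-1}\tau C_1C_0$ on $O(\varepsilon m^2)$ cells. The four outer factors cost $O(\varepsilon m^2)$ jumps and error $O(\varepsilon)$. It remains to realize $\tau$. We treat one cycle of districts $Q_1\to\dots\to Q_r\to Q_1$ at a time, where $2\le r\le K$. A \emph{batch} is the set of tiles in one square of some $Q_i$ when work on this cycle begins.

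\smallskip
\emph{Step 2: the routes.}
Measure positions in squares, and take $h\ge10K+10$. Let $c_i$ be the square at offset $(10i,10i)$ in $Q_i$. The \emph{base route} goes from $c_i$ horizontally to the column of $c_{i+1}$, and then vertically to $c_{i+1}$, for all $i$ cyclically. It has $2r$ sides, and the lines of any two parallel sides are at least $10$ apart. So it meets itself only in crossings, of which there are at most $r^2$. Reserve the following plain squares:
\begin{itemize}
\item a workshop $W_i$, two squares before $c_i$;
\item a dock $A_i$, one square after $c_i$;
\item a workshop $W_i'$, two squares after $c_i$;
\item for each crossing and each of its two sides, a dock just before the crossing and a dock just after it.
\end{itemize}
These at most $7r^2$ squares are distinct, and every side has exactly one workshop. Each reserved square lies in the group at offset $(0,0)$ of its district.

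We use the $q^2$ translates of the base route by $(hu,hv)$, where $0\le u,v<q$. Their reserved squares are disjoint, and every group of $Q_i$ contains $W_i,A_i,W_i'$ of exactly one translate. A reserved square plays its role only in runs of its own translate. By (R2), other runs disturb $o(b^2)$ of its cells.

\smallskip
\emph{Step 3: the schedule.}
Put $D=b/q$. We make $h^2-7r^2$ phases, each with three parts.

First, translate the contents of squares within their groups. In each group of $Q_i$, choose an unreserved square $X$ whose batch has not yet been sent, and move the contents along the cycle
\[
X\to A_i\to W_i\to W_i'\to X.
\]
At each crossing, and on each of its sides, exchange the contents of the two docks. All these moves together permute packets of height $n$ within $hb$-blocks. By Corollary~\ref{c:local}, they cost $O(mhb)+o(m^2)$ jumps.

Second, consider each batch that has just entered a square $W_i$. Each of its tiles needs a certain position relative to the square, prescribed by $\tau$. Extend this assignment to a permutation of the square. One coarse sorting, at cost $O(mb)+o(m^2)$, brings the tiles of all these squares into the correct $D$-blocks. What remains in each square is a permutation that preserves the $D$-blocks. Write it as $\pi_2\pi_1$ by Lemma~\ref{l:benes} with $P=1$.

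Third, make one run on each translate in turn. In it, $W_i$ executes $\pi_1$ for its batch, and $W_i'$ executes $\pi_2$ for the batch that it received from $W_i$. A workshop without a batch is idle. Factors of kind (i) use Lemma~\ref{l:workshop}. This is possible in all workshops at once, since they lie on different sides. The number of laps needed is at most
\[
(1+o(1))\,b^2\,\frac{\log D+O(\log^2n)}{\log m}\le(1+o(1))\,b^2,
\]
and we extend the run to at least $b^2$ laps. Factors of kind (ii) are executed during pauses. They cost $O(bD)$ auxiliary jumps per workshop, and can spoil only the $O(bD)$ cells in $D$-blocks near its rim.

Pauses move no tile out of a workshop. So only $O(b^2\log m/n)=o(b^2)$ of its original tiles leave it during the run. Together with (R2), this verifies the hypothesis of Lemma~\ref{l:dock}. Hence the contents of every dock pass to the next dock, unless a crossing lies between the two.

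Now follow a batch that is sent from $Q_i$. A run takes it from $A_i$ to the next dock. Whenever this is a dock before a crossing, the next phase first moves the batch to the dock after that crossing. The batch therefore never rides a lane through a crossing of its own route. There are at most $2r$ crossings on its way to $A_{i+1}$. It then spends one phase in $W_{i+1}$ and one in $W'_{i+1}$, and is deposited in order in a square of its target group. So only the batches sent in the last $2r+3$ phases may be unfinished. After the last phase, one more translation of squares within groups puts all finished batches into their target squares.

\smallskip
\emph{Step 4: the totals.}
For each translate we give up the reserved squares, the unsent batches and the unfinished batches, which amount to $O(r^3)$ squares. Each finished batch has $O(bD)=O(b^2/q)$ wrong tiles. The cycle thus contributes $O(r^3a^2/h^2+ra^2/q)+o(m^2)$ wrong cells. Its number of jumps is at most
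\[
h^2q^2\bigl(2rb^2+O(rbD)\bigr)+O(h^3mb)+o(m^2),
\]
which is $2ra^2+O(ra^2/q+h^2m^2/q)+o(m^2)$.

The values $ra^2$ sum to at most $|Z|\le B$ over all cycles. Hence $\tau$ is realized with error $O(K^2/h^2+1/q)+o(1)$ in $2B+O(Kh^2m^2/q)+o(m^2)$ jumps. Choosing $h$ and then $q$ large gives the claimed bounds. All choices are explicit once the plan built so far is simulated, so the construction takes polynomial time.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{t:entropy}(a) for $p=1$]
Fix a small $\varepsilon>0$ and put $J=\lceil1/\varepsilon\rceil$. Put color $c$ in \emph{class} $j\in\{1,\dots,J\}$ if
\[
m^{2(j-1)/J}\le1/f_c<m^{2j/J}.
\]
Class $j$ has at most $m^{2j/J}$ colors. If $\phi_j$ is its total frequency, then
\begin{equation}\label{e:classes}
\sum_j\phi_j\,\frac{2(j-1)}J\le\frac H{\log m}.
\end{equation}

Define regions and districts as in the previous proof, with $\rho^2\ge J/\varepsilon$. In every region, assign $\max(0,\lfloor\phi_j\rho^2\rfloor-1)$ districts to class $j$, and let $Z_j$ be the union of all such districts. Then $|Z_j|\le\phi_jm^2$, and the $Z_j$ cover all but $O(\varepsilon m^2)$ cells.

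By Chebyshev's inequality, w.h.p.\ every region contains $(\phi_j+o(1))D_0^2$ tiles of class $j$, in both $\mathcal S$ and $\mathcal G$. Coarse sorting then gives permutations $C_1,C_2$ such that $\mathcal S'=C_1(\mathcal S)$ and $\mathcal G'=C_2(\mathcal G)$ have only tiles of class $j$ in $Z_j$. Realizing $C_1$ and $C_2^{-1}$ costs $O(\varepsilon m^2)$ jumps and error $O(\varepsilon)$. We choose $C_1,C_2$ using only the positions of the classes. Given these positions, the colors within each class are still uniformly arranged.

Let $j\le J-2$, and choose a power of two $D\in[m^{(j+1)/J},2m^{(j+1)/J})$. Note that $D=o(a)$. In a $D$-block of $Z_j$, the counts of color $c$ in $\mathcal S'$ and $\mathcal G'$ are hypergeometric, with a common mean $\mu_c$ and variance at most $\mu_c$. The expected sum of their absolute differences is at most
\[
2\sum_c\sqrt{\mu_c}\le2m^{j/J}D=o(D^2).
\]
So w.h.p.\ some permutation that preserves these blocks takes $\mathcal S'$ to $\mathcal G'$ on all but $o(m^2)$ cells of $Z_j$. Apply Corollary~\ref{c:local} to each district of $Z_j$, regarded as a board of side $a=\Theta(m)$. This takes $2(j+1)|Z_j|/J+o(m^2)$ jumps, with error $o(1)$.

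The set $Z'=Z_{J-1}\cup Z_J$ contains all but $O(\varepsilon m^2)$ tiles of the last two classes, in both $\mathcal S'$ and $\mathcal G'$. So some permutation of $Z'$ matches the colors on all but $O(\varepsilon m^2)$ of its cells. Proposition~\ref{p:transport} realizes it with error $O(\varepsilon)$ in $2|Z'|+O(\varepsilon m^2)$ jumps, and $2\le2(j+1)/J$ for these two classes.

By \eqref{e:classes}, the total is at most $Hm^2/\log m+O(\varepsilon m^2)$ jumps, and $O(\varepsilon m^2)$ cells are wrong. Lemma~\ref{l:repair} adds $O(\varepsilon^{1/3}m^2)$ jumps. Every step takes polynomial time, and $\varepsilon$ was arbitrary.\qed
\end{proof}

\begin{proof}[of the running time in Theorem~\ref{t:entropy}(b)]
Let $k$ be fixed, and choose $n$ as in Sec.~\ref{sec:upper}. Only the search for keys needs to be made faster. Cut a box into pieces of $\nu=3\lceil\log m\rceil$ cells, leaving fewer than $\nu$ cells over. Treat each piece as a box was treated before, with an independent program from Lemma~\ref{l:recolor}. The total length is still $(1+o(1))Hn^2$. A piece has $O(\log m)$ key bits, so exhaustive search takes polynomial time.

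A piece is left with $O(\sqrt\nu)$ wrong cells in expectation. The colors of a box in $\mathcal S$ and $\mathcal G$ are within total variation distance $O(n^4/m^2)$ of independent colors. For independent colors the pieces are independent, so the number of wrong cells in a box has variance at most $n^2\nu$. By Chebyshev's inequality, this number exceeds $t=n^2\nu^{-1/4}$ with probability $O(1/n)$.

We append a program of length $O(t\log n)=o(n^2)$ that can produce any permutation moving at most $t$ cells, up to $O(1)$ errors. Reserve three cells $z,d,d'$ and number the others from $0$. Let $\tau_j$ exchange $i$ with $i+2^j$ for all $i<2^j$ for which both cells exist. Multiply it by $(d\,d')$ if it is odd. An even involution is a product of disjoint double transpositions, so applying it optionally costs two key bits.

Optional $\tau_j$, in decreasing order of $j$, bring any numbered cell $c$ to $0$. Follow them by an optional $(z\,0)(d\,d')$, and undo them. This gives $(z\,c)(d\,d')$ or the identity, as desired, for $O(\log n)$ bits. A permutation of $t$ cells other than $d,d'$ is a product of at most $2t$ transpositions $(z\,c)$, which yields the program.

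In each box with at most $t$ wrong cells, permute these cells so as to correct as many as possible. The errors that remain come from the difference between the box's color counts in $\mathcal S$ and $\mathcal G$, and number $O(n)$ in expectation. The expected fraction of wrong cells on the board is thus $O(1/n)$, and the proof ends as before.\qed
\end{proof}
\end{document}
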